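# The Exact Price of Conditional Embedding Operators in Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nath and Jawanpuria pose Optimal Transport (OT) as a search for the kernel mean embedding of a plan together with its two conditional embedding operators. This work asks how large these operators must be for the plan to be $\epsilon$-optimal. For Gaussian kernels, quadratic cost and regular marginals on convex bodies of any dimension, the least possible norm is
$$\exp\Big(\big(\tfrac14\sqrt{\mathcal I}+o(1)\big)\,\epsilon^{-1/2}\log(1/\epsilon)\Big).$$
The constant $\mathcal I$ is given by a local variational formula and does not depend on the bandwidths. For equal or centrally symmetric supports, it vanishes exactly when the optimal map is affine. It has a closed form on the line and grows as the cube of the dimension for product marginals. The proof reduces the question to OT over plans that are banded in the orthogonal polynomials of the marginals, and solves that problem to leading order.

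## 1 Introduction

Kernel mean embeddings can be estimated at a rate that does not deteriorate with the dimension. Nath and Jawanpuria [1] therefore rewrite the Kantorovich problem in terms of the embedding $\mathcal U$ of the plan and its conditional embedding operators $\mathcal U_1,\mathcal U_2$. These operators provide their out-of-sample transport map, and their norms multiply the sampling errors of the marginal embeddings. Two issues are left open:

- A plan need not have bounded conditional embedding operators. With Gaussian kernels, even the independent plan does not [3, 4]. So it is unclear that the re-formulation has the same value as OT.
- The analysis in [1, Appendix A] takes the norms to be at most one plus a tolerance. The norm that a given accuracy actually requires does not appear to have been studied.

We settle both for the exact population formulation. The mechanism has three parts:

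1. The Gaussian RKHS charges about $\sqrt{l!}$ for a polynomial of degree $l$. A conditional expectation of norm $n^{n/2}$ can therefore raise degrees by about $n$.
2. A localized wave is essentially a combination of orthogonal polynomials of one degree, determined by its frequency, its position and the shape of the support. Composition with the optimal map changes that degree.
3. The plan must erase every wave whose degree would change by more than $n$. It does so by adding noise whose characteristic function vanishes at those frequencies, and the cheapest such noise determines the excess cost.

The key result is the resulting asymptotic formula, including its constant. It shows that the re-formulation has the correct infimum, but that a norm budget $M$ typically leaves an excess cost of order $(\log\log M/\log M)^2$.

## 2 Background on Kernel Embeddings and Polynomials

### Kernel embeddings of plans

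Let $p_s,p_t$ be probability measures whose supports are convex bodies $\mathcal X,\mathcal Y\subset\mathbb R^d$. A *plan* is a coupling of $p_s$ and $p_t$. Its *excess* $\operatorname{ex}(\pi)$ is $\int|x-y|^2d\pi$ minus the minimum of this integral over all plans. Densities of plans are taken with respect to $p_s\otimes p_t$.

Let $\mathcal H_1,\mathcal H_2$ be the RKHSs on $\mathcal X,\mathcal Y$ of the kernels $\exp(-|x-x'|^2/2\sigma_i^2)$. Formulation (4) of [1] minimizes the cost over plans whose cross-covariance operator factors as
$$\mathcal U=\Sigma_{ss}\mathcal U_1^\top=\mathcal U_2\Sigma_{tt},$$
where $\Sigma_{ss},\Sigma_{tt}$ are the uncentred covariance operators of the marginals. By universality, this means that
$$\mathcal U_1^\top g=\mathbb E[g(Y)\mid X=\cdot\,],\qquad \mathcal U_2^\top f=\mathbb E[f(X)\mid Y=\cdot\,]$$
for all $g\in\mathcal H_2$ and $f\in\mathcal H_1$. The remaining constraints then hold automatically. We write $\|\pi\|_{\rm op}=\max(\|\mathcal U_1\|,\|\mathcal U_2\|)$, and set it to $\infty$ if bounded operators do not exist.

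### Polynomials on a convex body

Let $K$ be a convex body carrying a probability measure $p$ with density bounded below. Write $\|\cdot\|_2$ for the norm of $L^2(p)$ and $\|\cdot\|_\infty$ for the supremum on $K$. Let $\mathcal P_l$ be the polynomials of degree at most $l$, and let $\mathcal O_l=\mathcal P_l\ominus\mathcal P_{l-1}$ in $L^2(p)$. For $q=\sum q_\alpha x^\alpha\in\mathcal P_l$,
$$\|q\|_\infty\le C(l+1)^{2d}\|q\|_{L^1(p)},\qquad \sum|q_\alpha|\le C^{l+1}\|q\|_\infty.\tag{1}$$
The first bound follows from Markov's inequality $\|\nabla q\|_\infty\le Cl^2\|q\|_\infty$. The second follows from a Chebyshev expansion on a cube inside $K$.

An *ellipse in $K$* is a possibly degenerate curve $E(t)=c_0+c_1\cos t+c_2\sin t$ that lies in $K$ for real $t$. For $x\in\operatorname{int}K$, the *Baran norm* $|\cdot|_x$ has unit ball $\{E'(0):E(0)=x\}$. Its dual norm is
$$N_K(x,\xi)=\max\{\xi\cdot E'(0):\ E\text{ an ellipse in }K,\ E(0)=x\}.$$
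This function is concave in $x$ and at most $C|\xi|$, so it is jointly continuous for interior $x$. If $K=-K$ and $K^\circ$ is the polar body, then [14, 15]
$$|v|_x=\max_{u\in K^\circ}\frac{u\cdot v}{\sqrt{1-(u\cdot x)^2}}.\tag{2}$$
For example, $N_K=\sqrt{|\xi|^2-(x\cdot\xi)^2}$ on the unit ball, and $N_K=\sum_i\sqrt{1-x_i^2}\,|\xi_i|$ on $[-1,1]^d$.

The *extremal function* of $K$ is $V(z)=\sup\{l^{-1}\log|q(z)|:l\ge1,\ q\in\mathcal P_l,\ \|q\|_\infty\le1\}$, for $z\in\mathbb C^d$. We use two known facts [12, 13, 14]:

- **(V1)** $V$ is continuous and plurisubharmonic, with $V(z)\le\log(1+|z|)+C$ and $V(z)\le C\operatorname{dist}(z,K)^{1/2}$.
- **(V2)** Every ellipse in $K$ satisfies $V(E(is))\le|s|$. Every $z\in\mathbb C^d$ equals $E(iV(z))$ for some ellipse in $K$.

## 3 Proposed Analysis

We work under the usual regularity conditions.

**Assumption 1.** The densities $\rho_s,\rho_t$ are $C^\infty$ in the interiors of $\mathcal X,\mathcal Y$, and are bounded above and away from zero.

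**Assumption 2.** The optimal map $T=\nabla\varphi$ is a $C^\infty$ diffeomorphism between the interiors, and $A_x=\nabla^2\varphi(x)$ satisfies $\kappa^{-1}I\preceq A_x\preceq\kappa I$.

The second assumption follows from the first when $d=1$. It also does when the bodies are smooth and uniformly convex and the densities are smooth up to the boundary [16].

Put $D(x,y)=2[\varphi(x)+\varphi^*(y)-x\cdot y]$, so that $\operatorname{ex}(\pi)=\int D\,d\pi$. Taylor's formula for $\varphi^*$ gives
$$\kappa^{-1}|y-Tx|^2\le D(x,y)\le\kappa|y-Tx|^2,\qquad n^2D(x,Tx+z/n)\to z^\top A_x^{-1}z,\tag{3}$$
where the convergence is locally uniform on $\operatorname{int}\mathcal X\times\mathbb R^d$.

### 3.1 The Sharp Rate

The change of degree at position $x$ and frequency $\eta$ is measured by
$$\Gamma(x,\eta)=\big|N_{\mathcal X}(x,A_x\eta)-N_{\mathcal Y}(Tx,\eta)\big|.$$
Taking the infimum over random vectors $Z$ in $\mathbb R^d$, define
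$$B(x)=\inf\big\{\mathbb E\,Z^\top A_x^{-1}Z:\ \mathbb Ee^{i\eta\cdot Z}=0\text{ whenever }\Gamma(x,\eta)>1\big\},\qquad \mathcal I=\int B\,dp_s.\tag{4}$$
Since $\Gamma\le C|\eta|$, one fixed law of finite variance is admissible at every $x$. Hence $B$ is bounded. It is also lower semicontinuous, because near-minimizers at points $x_j\to x$ are tight and their limits are admissible at $x$.

**Theorem 1.** *Under Assumptions 1–2, for all $\sigma_1,\sigma_2>0$,*
$$\inf\{\operatorname{ex}(\pi):\|\pi\|_{\rm op}\le M\}=(\mathcal I+o(1))\Big(\frac{\log\log M}{2\log M}\Big)^2\qquad(M\to\infty).$$
*Equivalently, $M(\epsilon)=\inf\{\|\pi\|_{\rm op}:\operatorname{ex}(\pi)\le\epsilon\}$ satisfies*
$$\log M(\epsilon)=\big(\tfrac14\sqrt{\mathcal I}+o(1)\big)\,\epsilon^{-1/2}\log(1/\epsilon)\qquad(\epsilon\to0).$$

Thus the equivalence in [1, Theorem 1] holds here as an equality of infima, and the infimum is not attained when $\mathcal I>0$. No fixed choice of bandwidths changes the leading term. Adding a constant to both kernels does not change it either. The proof is in Appendix A and rests on the following problem, which involves no kernel.

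### 3.2 Re-formulation as Banded Transport

Call a plan *$n$-banded* if
$$\int q(x)q'(y)\,d\pi=0\quad\text{for all }q\in\mathcal O_l(p_s),\ q'\in\mathcal O_{l'}(p_t)\text{ with }|l-l'|>n.\tag{5}$$
The $0$-banded plans are the classical Lancaster distributions [17]. A polynomial on $\mathcal X\times\mathcal Y$ is $n$-banded if it lies in $\bigoplus_{|l-l'|\le n}\mathcal O_l\otimes\mathcal O_{l'}$.

A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. For functions, this refers to the supremum norm. A sequence $(\pi_n)$ is *nearly banded* if, for all $L,\delta>0$, the integrals in (5) are uniformly negligible over unit vectors $q,q'$ with $l,l'\le Ln$ and $|l-l'|\ge(1+\delta)n$.

**Theorem 2.** *Under Assumptions 1–2, the least excess of an $n$-banded plan is $(\mathcal I+o(1))/n^2$. More precisely:*

*(a) Every nearly banded sequence has $\liminf n^2\operatorname{ex}(\pi_n)\ge\mathcal I$.*

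*(b) For every $\delta>0$ there is an $L$ with the following property. For all large $n$, some $n$-banded plan has excess at most $(\mathcal I+\delta)/n^2$ and a polynomial density $r\ge n^{-3}/2$ of degree at most $Ln$.*

The proof is in Appendix B.

### 3.3 When the Constant Vanishes

**Theorem 3.** *Under Assumptions 1–2, $\mathcal I=0$ if and only if $T$ preserves the Baran norms. If $\mathcal X=\mathcal Y$, or if both bodies are centrally symmetric, this happens if and only if $T$ is affine.*

For such supports, every non-affine map pays the full price in Theorem 1, however smooth it is. On a common support, the proof in Appendix C gives $\mathcal I>0$ as soon as $p_s\ne p_t$.

### 3.4 Some Special Cases

**The line.** Bohman [18] showed that the least second moment of a law whose characteristic function vanishes outside $[-b,b]$ is $\pi^2/b^2$, with $\pi=3.14\ldots$ For $\mathcal X=[-R_1,R_1]$ and $\mathcal Y=[-R_2,R_2]$, this gives
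$$\mathcal I=\pi^2\int\frac{s(x)^2}{T'(x)}\,dp_s(x),\qquad s(x)=T'(x)\sqrt{R_1^2-x^2}-\sqrt{R_2^2-T(x)^2}.$$

**Products.** Take the $d$-th powers of a one-dimensional pair with a non-affine map. Then $\Gamma(x,\eta)=\big|\sum_is(x_i)|\eta_i|\big|$, and $\mathcal I\asymp d^3$ with constants independent of $d$.

For the upper bound, use independent Bohman coordinates with $b=1/(d\|s\|_\infty)$. For the lower bound, choose $c>0$ and a sign such that $\pm s\ge c$ with probability at least $c$. Suppose $j\ge1$ coordinates of $x$ satisfy this inequality. The corresponding marginal of an admissible $Z$ has characteristic function supported in an $\ell^1$ ball of volume $(2/c)^j/j!$. Its density is therefore at most $(C/j)^j$, and its entropy is at least $j\log(j/C)$. Gaussians maximize entropy at a given second moment, so $\mathbb E|Z|^2\ge c'j^3$. Finally, $\mathbb Ej^3\ge(cd)^3$.

Hence, at excess $\epsilon$ *per coordinate*, the coefficient of $\epsilon^{-1/2}\log(1/\epsilon)$ in the exponent is of order $d$.

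## 4 Related Work

Conditional embedding operators were introduced in [2], and the difficulty of verifying their existence is discussed in [3, 4]. The closest results are qualitative. Composition with a self-map of $\mathbb R^d$ is bounded on the Gaussian RKHS only if the map is affine [6, 7]. Invariance under certain linear diffusions is studied in [8], and [9] is a recent account of invariance and compactness. Theorem 1 determines, to leading order, how much noise reconciles a non-affine optimal map with a given norm.

Conditional expectations can be approximated by RKHS operators that need not come from any plan [10]. Here positivity and both marginals are preserved exactly. The follow-up [11] to [1] discards the conditional operators altogether.

Sharp small-regularization expansions are known for entropic and quadratic penalties [21, 22, 23]. Rescaling around the optimal map, as in Section B.2, is standard in that literature. Our resampling step is a polynomial version of the block approximation of [24]. In contrast to those expansions, the local cost (4) depends on the shape of both supports through their inscribed ellipses.

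The pluripotential theory of convex bodies that we use is due to Lundin, Baran, Sarantopoulos, and Burns, Levenberg, Ma'u and Révész [13, 14, 15]. The view of polynomials as locally band-limited functions appears in sampling theory [25]. Problem (4) with a Euclidean ball of allowed frequencies and isotropic cost is treated in [19]. The norm growth of Gaussian approximations to a constant, used in Claim 2, is studied in one dimension in [26].

## 5 Conclusions

Bounding the conditional embedding operators is itself a regularization of OT. For Gaussian kernels it acts as a bound on the change of polynomial degree, and its bias decays only as $(\log\log M/\log M)^2$.

Our results concern the exact population constraints in fixed dimension, and make no claim about the relaxed finite-sample program of [1]. We have not determined the order of $M(\epsilon)$ when $\mathcal I=0$, nor whether the last assertion of Theorem 3 extends to all pairs of convex bodies.

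## A Proof of Theorem 1

Let $(K,p,\mathcal H,\sigma)$ denote either side. When both sides occur, primes mark objects on $\mathcal Y$. Put $G(x)=e^{-|x|^2/2\sigma^2}$. The functions $Gx^\alpha/(\sigma^{|\alpha|}\sqrt{\alpha!})$ form an orthonormal basis of $\mathcal H$ [5]. Let $\Pi_l$ be the orthogonal projection of $\mathcal H$ onto $G\mathcal P_l$, and let
$$h_m=G\sum_{j\le m}\frac{(|x|^2/2\sigma^2)^j}{j!}\in G\mathcal P_{2m},\qquad 0\le h_m\le1.$$

**Claim 1.**

*(i) If $f\in G\mathcal P_l$ and $j\le l$, then $\|\Pi_jf\|_{\mathcal H}\le C^{l+1}\sqrt{j!}\,\|f\|_2$. If $f\in\mathcal H$, then $\|f-\Pi_lf\|_\infty\le C^{l+1}\|f\|_{\mathcal H}/\sqrt{l!}$.*

*(ii) $\|1-h_m\|_\infty\le C^{m+1}/m!$ and $\|h_m\|_{\mathcal H}^2=\binom{m+d/2}{m}$.*

*(iii) Fix $L$. Let $m=\lceil\sqrt n\rceil$, $l\le Ln$, and $q\in\mathcal O_l$ with $\|q\|_2=1$. If $f=1$ or $\|f\|_{\mathcal H}\le1$, then*
$$\|h_mq\|_{\mathcal H}\le n^{l/2}e^{O(n)},\qquad |\langle q,f\rangle_2|+|\langle q,h_mf\rangle_2|\le n^{-l/2}e^{O(n)}.$$

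*Proof.* Part (i) follows from the basis, using (1) for the first bound and Cauchy–Schwarz for the second.

The first bound in (ii) is the remainder of the exponential series. The terms of $h_m$ are orthogonal, and the $j$-th has squared norm $\sum_{|\beta|=j}(2\beta)!/(4^j\beta!^2)$. This is the coefficient of $t^j$ in $(1-t)^{-d/2}$, and summing gives the identity.

In (iii), both $l!$ and $(l+2m)!$ equal $n^le^{O(n)}$, so the first bound follows from (i). The functions $f$ and $h_mf$ extend to entire functions bounded by $e^{C|z|^2}$. Cauchy's estimate at radius $\sqrt j$ bounds their homogeneous Taylor terms of degree $j$ by $C^jj^{-j/2}$ on $K$. Since $q$ is orthogonal to the terms with $j<l$, the second bound follows. ∎

Since $1\notin\mathcal H$, we need a substitute for the independent plan.

**Claim 2.** *For large $n$ there is a plan with $\|\pi\|_{\rm op}\le Cn^{d/2}$ whose density $r_\circ$ differs negligibly from $1$.*

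*Proof.* Let $m$ range over $n,2n,4n,\ldots$ The functions $v_m=h_{2m}-h_m$ are mutually orthogonal in $\mathcal H$, and $\|v_m\|_{\mathcal H}^2\asymp m^{d/2}$. Put $\ell_m(f)=\langle v_m,f\rangle_{\mathcal H}/\|v_m\|_{\mathcal H}^2$. This functional depends only on $\Pi_{4m}f$, and $\ell_m(h_{4m})=1$.

Let $\psi_m\in G\mathcal P_{8m}$ represent $\ell_m$ on $G\mathcal P_{8m}$ in the $L^2$ inner product. By Claim 1(i),
$$\|\psi_m\|_2\le C^mm^{2m},\qquad \|\psi_m\|_\infty\le\|\psi_m\|_{\mathcal H}\le C^mm^{6m}.$$
Comparing $f$ with $\Pi_{8m}f$, and $1$ with $h_{4m}$, gives
$$|\langle\psi_m,f\rangle_2-\ell_m(f)|\le C^mm^{-2m}\|f\|_{\mathcal H},\qquad \Big|\int\psi_m\,dp-1\Big|\le C^mm^{-2m}.$$
Rescale $\psi_m$ to have mean one. The estimates persist.

Next put $f_m=h_{8m}/\int h_{8m}\,dp$. Both $\|1-f_m\|_\infty$ and $\|f_{2m}-f_m-v_{8m}\|_{\mathcal H}$ are at most $C^mm^{-8m}$. Define
$$r_\circ=f_n\otimes f_n'+\sum_m(f_{2m}-f_m)\otimes\psi_m'+\sum_m\psi_m\otimes(f_{2m}'-f_m').$$
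Each term of the two series is at most $C^mm^{-2m}$, so $r_\circ-1$ is negligible. Integrating in either variable kills one series and makes the other telescope. Hence both marginal densities equal $1$.

Consider $g\mapsto\int r_\circ(\cdot,y)g(y)\,dp_t(y)$ as an operator $\mathcal H_2\to\mathcal H_1$. The first term has norm $O(n^{d/2})$. The terms of the last series have norms at most $C^mm^{-2m}$. Up to errors of that size, the middle series is $g\mapsto\sum_mv_{8m}\ell_m'(g)$. This has norm $O(1)$, by orthogonality and $\|v_{8m}\|_{\mathcal H_1}\asymp\|v_m'\|_{\mathcal H_2}$. The other direction is symmetric. ∎

From now on $m=\lceil\sqrt n\rceil$, so that $1-h_m$ is negligible.

**Lower bound.** Suppose $\|\pi_n\|_{\rm op}\le n^{n/2}$. Take unit vectors $q\in\mathcal O_l$ and $q'\in\mathcal O_{l'}$ with $l'+(1+\delta)n\le l\le Ln$. Up to a negligible error, $\int q\otimes q'\,d\pi_n$ equals $\langle q,\mathcal U_1^\top(h_m'q')\rangle_2$. By Claim 1(iii), its modulus is at most
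$$n^{(n+l'-l)/2}e^{O(n)}\le n^{-\delta n/2}e^{O(n)}.$$
The case $l'>l$ uses $\mathcal U_2$ in the same way. So $(\pi_n)$ is nearly banded, and Theorem 2(a) gives $\liminf n^2\operatorname{ex}(\pi_n)\ge\mathcal I$.

**Upper bound.** Take $r$ from Theorem 2(b) and put $b=r\cdot(h_m\otimes h_m')$. Let $b_1,b_2$ be the marginal densities of $b$, and let $\bar b$ be its mass. By (1) on $\mathcal X\times\mathcal Y$, we have $\|r\|_\infty\le n^{O(1)}$. Hence $b-r$, $b_i-1$ and $\bar b-1$ are negligible. The function
$$\tilde r=b-b_1\otimes b_2/\bar b+r_\circ$$
has both marginal densities exactly $1$ and differs negligibly from $r\ge n^{-3}/2$. So it is the density of a plan with excess at most $(\mathcal I+2\delta)/n^2$.

Expand $r$ in products $q\otimes q'$ of orthonormal polynomials. There are $n^{O(1)}$ terms. Each has $|l-l'|\le n$ and a coefficient of modulus at most one. Its contribution to the operator with kernel $b$ is that coefficient times
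$$g\mapsto h_mq\,\langle q',h_m'g\rangle_2,$$
which has norm at most $n^{n/2}e^{O(n)}$ by Claim 1(iii). Taking $g=1$ gives the same bound for $\|b_1\|_{\mathcal H_1}$, and hence for the rank-one term. By Claim 2 and symmetry, the plan has $\|\pi\|_{\rm op}\le n^{n/2}e^{O(n)}$.

Finally, $M=n^{n/2}e^{O(n)}$ implies $n\sim2\log M/\log\log M$. Monotonicity in $M$ and $\delta\to0$ give the first formula. The second follows by substituting $n=(\sqrt{\mathcal I}+o(1))\epsilon^{-1/2}$ into $\frac12n\log n$. ∎

If a constant is added to both kernels, Claim 1(iii) remains valid and the same proof applies with $r_\circ=1$.

## B Proof of Theorem 2

### B.1 The degree of a wave packet

Fix a compact set $Q\subset\operatorname{int}K$ and constants $R,C_\alpha$. For $x_0\in Q$ and $|\xi|\le R$, a *packet at $(x_0,\xi)$* is a function $w=a\,e^{in\xi\cdot x}$ such that $a$ is supported within $Rn^{-1/2}$ of $x_0$ and $|\partial^\alpha a|\le C_\alpha n^{|\alpha|/2}$. All estimates below are uniform over such packets.

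Up to a change of constants, multiplication by a fixed smooth function preserves packets. Likewise, for smooth real $\psi$, the function $ae^{in\psi}$ is a packet at $(x_0,\nabla\psi(x_0))$.

**Claim 3.** *Let $\delta>0$ and $N=N_K(x_0,\xi)$. A packet at $(x_0,\xi)$ differs negligibly from a complex polynomial in $\bigoplus_{|l-nN|\le\delta n}\mathcal O_l$.*

*Proof.* We first show that, locally uniformly in interior $x$,
$$V(x+iy)=(1+o(1))|y|_x\qquad(y\to0).\tag{6}$$
Ellipses in $K$ satisfy $\operatorname{Re}E(is)=E(0)+O(s^2)$ and $\operatorname{Im}E(is)=E'(0)\sinh s$. Given $|v|_x=1$, take an ellipse through $x$ with velocity $v$, and shrink it towards $x$ by a fixed factor $1-\tau$. For small $s$ it can then be translated by $O(s^2)$ without leaving $K$. So (V2) gives $V(x+i(1-\tau)v\sinh s)\le s$, which proves the upper bound in (6). Conversely, if $s=V(x+iy)$, then (V2) gives $|y|_{x+O(s^2)}\le\sinh s$. This proves the lower bound.

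Now fix $k$ and a cutoff $\theta\in C_c^\infty(\mathbb R^d)$ equal to one near $0$. For $z=x+iy$, put
$$\tilde w(z)=e^{in\xi\cdot z}\,\theta(\sqrt n\,y)\sum_{|\alpha|\le k}\partial^\alpha a(x)\frac{(iy)^\alpha}{\alpha!}.$$
This extends $w$ and is supported within $O(n^{-1/2})$ of $x_0$. Applying $\bar\partial$ makes the sum telescope, so
$$|\bar\partial\tilde w|\le C\sqrt n\,(\sqrt n|y|)^ke^{-n\xi\cdot y}.\tag{7}$$

*High degrees are not needed.* Let $l=\lfloor n(N+\delta)\rfloor$. By (6) and $|\xi\cdot y|\le N|y|_{x_0}$,
$$|\bar\partial\tilde w|\,e^{-lV}\le C\sqrt n(\sqrt n|y|)^ke^{-cn|y|}\le Cn^{(1-k)/2}.$$
Hörmander's theorem [20, Theorem 4.4.2] states that, for plurisubharmonic $\Psi$ and a $\bar\partial$-closed form $g$, the equation $\bar\partial u=g$ has a solution with $\int|u|^2e^{-\Psi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\Psi}$. Apply it with $g=\bar\partial\tilde w$ and $\Psi=2lV$.

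Then $\tilde w-u$ is entire. By (V1) it is square integrable against $(1+|z|)^{-2l-4}$, so it belongs to $\mathcal P_l$. On the complex ball $\mathcal B$ of radius $n^{-2}$ about any $x\in K$, (V1) gives $lV\le C$. The interior estimate for $\bar\partial$ yields
$$|u(x)|\le Cn^{2d}\|u\|_{L^2(\mathcal B)}+C\sup_{\mathcal B}|\bar\partial u|\le Cn^{2d+(1-k)/2}.$$
Since $k$ is arbitrary, the distance from $w$ to $\mathcal P_l$ is negligible.

*Low degrees are absent.* Let $q\in\mathcal P_j$ with $j\le n(N-\delta)$. Choose $v$ with $|v|_{x_0}=1$ and $\xi\cdot v=N$. The function $J(s)=\int(q\tilde w)(x+isv)\,dx$ vanishes for $s\ge Cn^{-1/2}$, and
$$J'(s)=-2i\int(q\;v\cdot\bar\partial\tilde w)(x+isv)\,dx.$$
Using $|q|\le\|q\|_\infty e^{jV}$ together with (6) and (7), we get
$$\Big|\int qw\,dx\Big|\le C\|q\|_\infty\int_0^\infty\sqrt n(\sqrt n\,s)^ke^{-\delta ns/2}\,ds\le Cn^{-k/2}\|q\|_\infty.$$
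Apply this to $w$ times the density of $p$. By (1), the $L^2(p)$ projection of $w$ onto $\mathcal P_j$ is negligible. So is the projection of the polynomial approximant found above, and subtracting it proves the claim. ∎

### B.2 Part (a)

Pass to a subsequence realizing the limit inferior, which we may assume finite. For $(X,Y)\sim\pi_n$, put $Z_n=n(Y-TX)$. By (3), $Z_n$ is bounded in $L^2$. Along a further subsequence, $(X,Z_n)$ converges in law to some $(X,Z)$.

Fix $\eta$, and let $f$ be smooth with compact support in the open set $\{x\in\operatorname{int}\mathcal X:\Gamma(x,\eta)>1\}$. Take a real $\theta\in C_c^\infty$ with $\int\theta^2=1$, and put
$$w(x)=f(x)\,\theta(\sqrt n(Tx-y_0))\,e^{-in\eta\cdot Tx},\qquad w'(y)=\theta(\sqrt n(y-y_0))\,e^{in\eta\cdot y}.$$
Unless $w=0$, these are packets at $(x_0,-A_{x_0}\eta)$ and $(y_0,\eta)$, where $y_0=Tx_0$. For large $n$, we have $\Gamma(x_0,\eta)\ge1+3\delta$ for some fixed $\delta>0$. Claim 3 and near-bandedness therefore make $\mathbb E\,w(X)w'(Y)$ negligible, uniformly in $y_0$.

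Multiply by $n^{d/2}$ and integrate over $y_0$. With $\Theta(z)=\int\theta(u)\theta(u+z)\,du$, we obtain
$$\mathbb E\big[f(X)\,e^{i\eta\cdot Z_n}\,\Theta(Z_n/\sqrt n)\big]\to0.$$
Since $\Theta(0)=1$, it follows that $\mathbb E[f(X)e^{i\eta\cdot Z}]=0$.

Let $\eta$ range over a countable dense set. By continuity of characteristic functions, the law of $Z$ given $X=x$ is admissible in (4) for almost every $x$. By (3) and Fatou's lemma,
$$\liminf n^2\operatorname{ex}(\pi_n)\ge\mathbb E\,Z^\top A_X^{-1}Z\ge\mathcal I.\qquad∎$$

### B.3 Part (b)

Fix a small $\delta>0$. Constants may depend on $\delta$ unless stated otherwise.

**Step 1: regular noise.** Fix an even Schwartz probability density $\zeta$ with compactly supported Fourier transform and $\zeta(0)>0$. At a given $x$, take a near-minimizer $Z$ of (4) and symmetrize it by a random sign. Replace it by $(1+t)Z+tZ'$, where $Z'\sim\zeta$ is independent. Its characteristic function now has compact support in $\{\Gamma(x,\cdot)<1\}$, so its density has bounded derivatives of all orders.

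Multiply this density by $\zeta(t'z)$ and normalize. For small $t$, and then small $t'$, the result is an even Schwartz density with the same support property and with cost arbitrarily close to $B(x)$. Since $\Gamma$ is continuous and $B$ is lower semicontinuous, it can be chosen to keep the support property, with cost at most $B+\delta$, throughout a neighbourhood of $x$.

A partition of unity now gives finitely many such densities $\nu_j$, nonnegative functions $\chi_j\in C_c^\infty(\operatorname{int}\mathcal X)$ and a number $\tau>0$ with the following properties. The sum $\chi=\sum_j\chi_j$ satisfies $\chi\le1-\delta$ and $\int\chi\,dp_s\ge1-2\delta$. For $x\in\operatorname{supp}\chi_j$,
$$\Gamma(x,\cdot)\le1-\tau\ \text{ on }\operatorname{supp}\hat\nu_j,\qquad \int z^\top A_x^{-1}z\,\nu_j(z)\,dz\le B(x)+\delta.$$

**Step 2: most of the mass.** Take $\omega\in C_c^\infty(\operatorname{int}\mathcal Y)$ with $0\le\omega\le1$ and $\omega=1$ near $T(\operatorname{supp}\chi)$. Put
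$$r_0(x,y)=\frac{\omega(y)}{\rho_t(y)}\sum_j\chi_j(x)\,n^d\nu_j(n(y-Tx)).$$
By (3) and dominated convergence,
$$\limsup n^2\iint D\,r_0\,dp_s\,dp_t\le\mathcal I+\delta.\tag{8}$$

Let $\{\theta_i\}$ be a smooth partition of unity on $\mathbb R^d$ at scale $n^{-1/2}$. Let $\tilde\theta_i$ be cutoffs at the same scale, equal to one within $n^{-1/2}$ of $\operatorname{supp}\theta_i$. Multiplying $r_0$ by $\sum_i\theta_i(Tx)\tilde\theta_i(y)$ changes it negligibly, because each $\nu_j$ is Schwartz.

Fourier inversion of $\nu_j$ expresses the result as a superposition, of total weight $n^{O(1)}$, of products of packets at $(x_0,-A_{x_0}\eta)$ and $(Tx_0,\eta)$ with $\Gamma(x_0,\eta)\le1-\tau$. Apply Claim 3 to each factor with tolerance $\tau/2$, and take real parts. This gives an $n$-banded polynomial $r_1$ of degree $O(n)$ such that $r_1-r_0$ is negligible.

**Step 3: the remaining mass.** Let $m_1,m_2$ be the marginal densities of $r_0$. Then $m_1-\chi$ is negligible, and
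$$m_2=\frac{\omega}{\rho_t}\sum_j\big(n^d\nu_j(n\,\cdot)\big)*\big(\rho_t\cdot\chi_j\circ T^{-1}\big).$$
So each derivative of $m_2$ is bounded uniformly in $n$. Since the $\nu_j$ are even, $m_2=\chi\circ T^{-1}+O(n^{-2})$.

By Jackson's theorem, there are polynomials $u_1,u_2$ of degree at most $n/2$ that differ negligibly from $1-m_1$ and $1-m_2$. Adjust their constant terms negligibly so that $u_1p_s$ and $u_2p_t$ have equal mass. For large $n$, this mass is at most $3\delta$, and $u_i\ge\delta/2$.

The measures $T_\#(u_1p_s)$ and $u_2p_t$ have Lebesgue densities that are bounded below and differ by $O(n^{-2})$. For such densities on a convex body, $W_2$ is at most a constant times their $L^2$ distance, by the Benamou–Brenier formula and Poincaré's inequality (see [27]). Hence some coupling $\gamma$ of $u_1p_s$ and $u_2p_t$ has $\int|y-Tx|^2d\gamma=O(n^{-4})$.

On a cube containing both bodies, there are nonzero nonnegative polynomials $e_i$ of degree at most $n/2$, and points $z_i$, such that
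$$\sum_ie_i=1,\qquad \sum_ie_i(x)|x-z_i|^2\le C_0/n^2,\tag{9}$$
with $C_0$ independent of $\delta$. Indeed, let $F\ge0$ be a Jackson kernel of degree at most $l=\lfloor n/2d\rfloor$, with integral one and second moment $O(l^{-2})$. On $[-1,1]$, define $e_i(\cos\vartheta)$ by integrating $F(t-\vartheta)+F(t+\vartheta)$ over the $i$-th of $l$ equal subintervals of $[0,\pi]$. Let $z_i$ be the cosine of its midpoint. Then rescale and take tensor products.

Define
$$r_2(x,y)=u_1(x)u_2(y)\sum_{i,j}\frac{\int e_i\otimes e_j\,d\gamma}{\int e_iu_1\,dp_s\,\int e_ju_2\,dp_t}\,e_i(x)e_j(y).$$
This is nonnegative and has marginal densities $u_1,u_2$. It has degree at most $n$ in each of $x$ and $y$, so it is $n$-banded.

Up to normalization, $r_2$ describes the following procedure. Draw $(x,y)$ from $\gamma$, draw labels $i,j$ with probabilities $e_i(x),e_j(y)$, and redraw each point from its conditional law given its label. An old point and its replacement have the same joint law with the label. So (9) bounds their mean squared distance by $4C_0/n^2$. By (3) and the Lipschitz bound on $T$,
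$$\iint D\,r_2\,dp_s\,dp_t\le C_1\delta/n^2+O(n^{-4}),\tag{10}$$
with $C_1$ independent of $\delta$.

**Step 4: exact marginals and positivity.** The marginal densities of $r_1+r_2$ are $1+g_1(x)$ and $1+g_2(y)$, where $g_1,g_2$ are negligible and have a common mean $\bar g$. By bandedness, they are polynomials of degree at most $n$. Put
$$r=(1-n^{-3})\big(r_1+r_2-g_1(x)-g_2(y)+\bar g\big)+n^{-3}.$$
This is an $n$-banded polynomial of degree $O(n)$ with both marginal densities equal to one. The bracket differs negligibly from $r_0+r_2\ge0$, so $r\ge n^{-3}/2$. By (8) and (10), its excess is at most $(\mathcal I+(1+C_1)\delta+o(1))/n^2$. Rescaling $\delta$ completes the proof. ∎

## C Proof of Theorem 3

If $\Gamma(x,\eta)>1$, every admissible $Z$ satisfies
$$0=\mathbb E\cos(\eta\cdot Z)\ge1-\tfrac12|\eta|^2\,\mathbb E|Z|^2.$$
By homogeneity, $B(x)=0$ if and only if $\Gamma(x,\cdot)\equiv0$. By continuity, $\mathcal I=0$ if and only if $\Gamma\equiv0$. Dually, this says that $|A_xv|_{Tx}=|v|_x$ for all $x$ and $v$. Affine maps have this property because they carry ellipses to ellipses.

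Suppose now that $\mathcal I=0$. Then $T$ is an isometry between the path metrics $\varrho$ that the Baran norms define on the interiors. We first find a positive definite matrix $A$ with $A\mathcal X=\mathcal Y$. If $\mathcal X=\mathcal Y$, take $A=I$ and place the origin in the interior.

In the symmetric case, centre both bodies at the origin. By (2), each function $\arcsin(u\cdot x)$ with $u\in K^\circ$ is $1$-Lipschitz for $\varrho$. Also, the radial segment from $0$ to $x$ has length $\arcsin\|x\|_K$, where $\|\cdot\|_K$ is the gauge of $K$. Thus every point is at distance less than $\pi/2$ from the origin. No $x\ne0$ has this property, because
$$\varrho(x,-tx/\|x\|_K)\ge\arcsin\|x\|_K+\arcsin t>\pi/2$$
for $t$ near $1$. Hence $T(0)=0$. Since $|v|_0=\|v\|_K$, the matrix $A=A_0$ maps $\mathcal X$ onto $\mathcal Y$.

In both cases, $S=A^{-1}T$ is an isometry of $(\operatorname{int}\mathcal X,\varrho)$. This space is totally bounded. Indeed, for $e\in\partial\mathcal X$, the degenerate ellipse $\frac12(1-\cos t)e$ gives $|e|_{\tau e}\le(\tau(1-\tau))^{-1/2}$. So every point is within $O(\sqrt\tau)$ of the compact set $(1-\tau)\mathcal X$.

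For any $x$, there are therefore iterates $S^ix,S^jx$ with $i<j$ that are arbitrarily close. Then $S^{j-i}x$ is equally close to $x$, and also close in Euclidean distance because $|v|_x\ge c|v|$.

Put $\Phi(x)=\varphi(x)-\frac12x^\top Ax$. Since $\varphi$ is convex and $\nabla\varphi(x)=ASx$,
$$\Phi(Sx)-\Phi(x)\ge\tfrac12(Sx-x)^\top A(Sx-x).$$
So $\Phi$ never decreases along an orbit, and it strictly increases at the first step unless $Sx=x$. The orbit returns arbitrarily close to $x$, which forces $Sx=x$. Hence $T(x)=Ax$. ∎

## References

[1] J. S. Nath and P. Jawanpuria. Statistical optimal transport posed as learning kernel mean embedding. *NeurIPS*, 2020.

[2] L. Song, J. Huang, A. Smola and K. Fukumizu. Hilbert space embeddings of conditional distributions with applications to dynamical systems. *ICML*, 2009.

[3] K. Fukumizu, L. Song and A. Gretton. Kernel Bayes' rule. *JMLR*, 2013.

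[4] I. Klebanov, I. Schuster and T. J. Sullivan. A rigorous theory of conditional mean embeddings. *SIAM J. Math. Data Sci.*, 2020.

[5] I. Steinwart, D. Hush and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory*, 2006.

[6] M. Ikeda, I. Ishikawa and Y. Sawano. Boundedness of composition operators on reproducing kernel Hilbert spaces with analytic positive definite functions. *J. Math. Anal. Appl.*, 2022.

[7] E. Gonzalez, M. Abudia, M. Jury, R. Kamalapurkar and J. A. Rosenfeld. The kernel perspective on dynamic mode decomposition. arXiv:2106.00106.

[8] F. Philipp, M. Schaller, K. Worthmann, S. Peitz and F. Nüske. Invariance of Gaussian RKHSs under Koopman operators of stochastic differential equations with constant matrix coefficients. arXiv:2405.14429.

[9] M. Colbrook, R. Moldenhauer, F. M. Philipp, M. Schaller and K. Worthmann. Koopman operators on function spaces: invariance, compactness, and self-adjointness. arXiv:2611.38208.

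[10] M. Mollenhauer and P. Koltai. Nonparametric approximation of conditional expectation operators. arXiv:2012.12917.

[11] P. Manupriya, J. S. Nath and P. Jawanpuria. MMD-regularized unbalanced optimal transport. *TMLR*, 2024.

[12] M. Klimek. *Pluripotential Theory*. Oxford University Press, 1991.

[13] D. Burns, N. Levenberg and S. Ma'u. Pluripotential theory for convex bodies in $\mathbb R^N$. *Math. Z.*, 2005.

[14] D. Burns, N. Levenberg, S. Ma'u and Sz. Révész. Monge–Ampère measures for convex bodies and Bernstein–Markov type inequalities. *Trans. AMS*, 2010.

[15] Y. Sarantopoulos. Bounds on the derivatives of polynomials on Banach spaces. *Math. Proc. Cambridge Philos. Soc.*, 1991.

[16] L. Caffarelli. Boundary regularity of maps with convex potentials II. *Ann. Math.*, 1996.

[17] H. O. Lancaster. The structure of bivariate distributions. *Ann. Math. Statist.*, 1958.

[18] H. Bohman. Approximate Fourier analysis of distribution functions. *Ark. Mat.*, 1960.

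[19] W. Ehm, T. Gneiting and D. Richards. Convolution roots of radial positive definite functions with compact support. *Trans. AMS*, 2004.

[20] L. Hörmander. *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, 1990.

[21] G. Conforti and L. Tamanini. A formula for the time derivative of the entropic cost and applications. *J. Funct. Anal.*, 2021.

[22] A. Garriz-Molina, A. González-Sanz and G. Mordant. Infinitesimal behavior of quadratically regularized optimal transport and its relation with the porous medium equation. Preprint, 2024.

[23] L. Nenna, B. Pass, P. Pegon and L. Tocquec. First-order $\Gamma$-expansion for entropic optimal transport with non-degenerate costs. arXiv:2610.10257.

[24] G. Carlier, V. Duval, G. Peyré and B. Schmitzer. Convergence of entropic schemes for optimal transport and gradient flows. *SIAM J. Math. Anal.*, 2017.

[25] R. Berman and J. Ortega-Cerdà. Sampling of real multivariate polynomials and pluripotential theory. *Amer. J. Math.*, 2018.

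[26] H. Dette and A. Zhigljavsky. Reproducing kernel Hilbert spaces, polynomials and the classical moment problem. arXiv:2101.11968.

[27] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV*, 2018.
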